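# Dimension-free and minimax estimation of normalizing constants by annealing along power-mean paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing estimates a normalizing constant $Z$ from samples drawn along a path between a proposal and a target. Chehab, Hyvärinen and Risteski bounded its asymptotic error for the geometric and arithmetic paths. Their best guarantee, a mean squared error of $\pi^2/N$ from $N$ samples, needs an oracle for $Z$ and a limit of vanishing overlap. We treat the whole family of power-mean paths, with exponent $q\in(0,1]$, for arbitrary endpoints, at finite sample size and without an oracle. First, one inequality extends their polynomial and constant bounds to all $0<q<1$ and gives dimension-free error on each of these paths. Second, a self-tuning estimator attains this bound. Third, we prove matching lower bounds for adaptive algorithms. If $|\log Z|\le R$, accuracy $\varepsilon$ takes $\Theta(\log R+1/(q\varepsilon^2))$ samples. For $q\ge1/2$ the number is $\log_2R+(4+o(1))/\varepsilon^2$, and no other path built from the density ratio does better. We find the exact minimax constant for every $q\ge1/3$, and show that the minimax error is asymptotic to $\pi^2/(4qN)$ as $q\to0$.

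## 1 Introduction

Marginal likelihoods, free energies and partition functions are integrals $Z=\int f_1$ of a function that is easy to evaluate. Monte Carlo methods compare $f_1$ with a normalized proposal $p_0$. When the two barely overlap, they also sample intermediate distributions. Two choices then govern the error: the path on which those distributions lie, and the schedule by which samples are spread along it.

Chehab, Hyvärinen and Risteski [1] analyzed these choices under perfect sampling, as the numbers of samples and of steps tend to infinity. In a smooth and strongly convex exponential family, the geometric path has error quadratic in the parameter distance (their Theorem 3). The arithmetic path has exponential error under its default schedule. Schedules that depend on the unknown $Z$ reduce this to a quadratic error (their Theorem 5), and to $\pi^2/N$ when the overlap vanishes (their Theorem 6). Their two-step replacement for the oracle is supported by experiments only.

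These two paths are the ends $q\to0$ and $q=1$ of the power-mean family [2, 3]. The bounds in [1] do not cover the exponents in between, although small positive exponents did best in the experiments of [3]. How to schedule these paths was left open in [2].

In this paper we determine the error on the whole family, in the same perfect-sampling model.

1. We give a schedule whose error is controlled by a single angle between the endpoints (Theorem 1). The bound is at most $\pi^2/(4q(1-q)N)$ for every pair of distributions. In exponential families it is also no larger than either polynomial bound of [1].
2. We remove the oracle and the limits (Theorems 2 and 3). For $q\ge1/2$ we also lower the constant $\pi^2$ to $4$.
3. We prove lower bounds that match for every $q$ up to an absolute factor. They match in the leading constant for $q\ge1/3$ and as $q\to0$ (Theorems 4 and 5).

**Table 1.** Leading term of $N\times\mathrm{MSE}$. Here $\Delta$ is the parameter distance, and $L_0\le L$ are the strong convexity and smoothness constants of the log-partition function.

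| Result | Path | Endpoints | Oracle for $Z$ | Finite $N$ | Bound |
|---|---|---|---|---|---|
| [1, Thm 3] | geometric | exponential family | no | no | $L^2\Delta^2/L_0$ |
| [1, Thm 5] | $q=1$ | exponential family | yes | no | $2+L\Delta^2$ |
| [1, Thm 6] | $q=1$ | vanishing overlap | yes | no | $\pi^2$ |
| Theorem 2 | $0<q<1$ | exponential family | no | yes | $L\Delta^2$ |
| Theorem 2 | $0<q<1$ | arbitrary | no | yes | $\frac{\pi^2}{4q(1-q)}$, minimax as $q\to0$ |
| Theorem 3 | $\frac13\le q\le\frac12$ | arbitrary | no | yes | $\frac{4^{1/q}}{2^{1+1/q}-4}$, minimax |
| Theorem 3 | $\frac12\le q\le1$ | arbitrary | no | yes | $4$, minimax over all paths |

## 2 Background

**Power-mean paths.** Let $p_0$ be a probability density on a $\sigma$-finite measure space. Let $f_1\ge0$ have integral $Z\in(0,\infty)$, and put $p_1=f_1/Z$. We discard the points where both vanish. For $q\in(0,1]$, the *$q$-path* is
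$$
\nu_y=\frac{F_y}{\int F_y},\qquad F_y=\big(p_0^q+e^yf_1^q\big)^{1/q},\qquad y\in\mathbb R,
$$
with $\nu_{-\infty}=p_0$ and $\nu_{+\infty}=p_1$. The parameter $y$ is the log-odds of the mixing weight. Our exponent follows [1]; it is called $1-q$ in [2, 3]. We write
$$
g(y)=q\log\int F_y,\qquad u_y=\frac{e^yf_1^q}{p_0^q+e^yf_1^q}\in[0,1],\qquad y_*=-q\log Z .
$$
Let $m(y)$ and $v(y)$ be the mean and variance of $u_y$ under $\nu_y$. The path sampling identity [4] reads $g'=m$.

**Schedules and their energy.** A schedule is a positive probability density $\kappa$ on $\mathbb R$. It reaches $y$ at time $t=\int_{-\infty}^y\kappa$. If $I(t)$ is the Fisher information of the path with respect to $t$, the *energy* of the schedule is
$$
\mathcal E(\kappa)=\int_0^1I(t)\,dt=\frac1{q^2}\int_{\mathbb R}\frac{v(y)}{\kappa(y)}\,dy .
$$
By [1, Theorem 1], $\mathcal E(\kappa)/N$ is the leading error of annealed noise-contrastive estimation (NCE) in the limit of a continuous path. With $K$ equal time steps, the asymptotic variance of annealed NCE is $\mathcal V_K/N$, where [1, Appendix B]
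$$
\mathcal V_K=4K\sum_{k=0}^{K-1}\frac{D_k}{1-D_k},\qquad D_k=\frac12\int\frac{(\nu^{(k+1)}-\nu^{(k)})^2}{\nu^{(k+1)}+\nu^{(k)}}, \tag{1}
$$
and $\nu^{(k)}$ is the distribution at time $k/K$.

**Sampling model.** An *algorithm on the $q$-path* makes $N$ queries, possibly randomized and adaptive. On query $y\in[-\infty,\infty]$, a fresh sample $x\sim\nu_y$ is drawn and the algorithm sees $f_1(x)/p_0(x)\in[0,\infty]$. The estimators of [1] use their samples only through this ratio.

A *general annealing algorithm* sees the same ratio, but may query any density proportional to $\Phi(p_0,f_1)$, where $\Phi\ge0$ is measurable and positively homogeneous of degree one. This includes the geometric path and all $q$-paths.

**Estimation error.** MSE denotes $\mathbb E(\widehat{\log Z}-\log Z)^2$. The minimax error $\mathfrak R_q(N,R)$ is the infimum, over algorithms on the $q$-path, of the worst MSE over all pairs with $|\log Z|\le R$. The letter $C$ denotes absolute constants.

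## 3 Self-tuning annealed estimators

**The equal-area schedule.** Our estimators approximate the schedule
$$
\kappa_*(y)\propto e^{\,y-2g(y)} .
$$
The name comes from a picture. The functions $\nu_y^q$ trace an arc of the unit sphere of $L^{1/q}$ in the plane spanned by $p_0^q$ and $p_1^q$. Under $\kappa_*$, the radius sweeps equal areas in equal times. Rescaling $f_1$ does not change this motion.

The schedule depends on $g$, which is unknown. But $g$ is the integral of the mean of a $[0,1]$-valued statistic, so a small pilot sample recovers it once $y_*$ has been roughly located.

**Definition of the estimators.** Given $N$ and a bound $R\ge|\log Z|$, set
$$
B=\lceil\log_2\max(1,qR)\rceil,\quad M=N-B,\quad T=3\log M,\quad P=\lceil TM^{2/3}\rceil,\quad M'=M-P .
$$

*Stage 1 (bisection).* Start from $[-qR,qR]$ and repeat the following $B$ times. Draw one sample at the midpoint $y$. Keep the left half if $u_y\ge1/2$, and the right half otherwise. Let $y_0$ be the midpoint of the final interval, and put $J=[y_-,y_+]=[y_0-2T,\,y_0+2T]$.

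*Stage 2 (pilot).* Cut $J$ into $P$ equal cells and draw one sample at the midpoint of each. Let $\hat m$ equal the observed value of $u$ on each cell, and put $\hat g(y)=\int_{y_-}^y\hat m$.

*Stage 3, path version.* Let $\hat\kappa\propto e^{y-2\hat g(y)}$ be a probability density on $J$, and let $\hat y$ be its leftmost maximizer. Cut $J$ into $M'$ intervals of equal $\hat\kappa$-mass. Draw $Y_i$ from $\hat\kappa$ conditioned on the $i$-th interval, and draw $X_i\sim\nu_{Y_i}$. Set
$$
\tilde y=\hat y-\frac1{M'}\sum_{i=1}^{M'}\frac{u_{Y_i}(X_i)-\mathbf 1\{Y_i>\hat y\}}{\hat\kappa(Y_i)} .
$$

*Stage 3, umbrella version.* Draw $M'$ samples at the single point $\bar y=y_+-\hat g(y_+)$. Let $U_1$ and $U_0$ be the sample means of $u_{\bar y}^{1/q}$ and $(1-u_{\bar y})^{1/q}$. Set
$$
\tilde y=\bar y-q\log\frac{\max(U_1,1/30)}{\max(U_0,1/30)} .
$$

Both versions use exactly $N$ samples. They return $\widehat{\log Z}=-\Pi_J(\tilde y)/q$, where $\Pi_J$ is the projection onto $J$.

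## 4 Statistical analysis of the hyperparameters

For $0<q<1$ we measure the gap between the endpoints by an angle. Define
$$
\rho_s=\int p_0^{1-s}p_1^s,\qquad \varphi_q=\arccos\sqrt{\rho_q\,\rho_{1-q}}\in\Big[0,\frac\pi2\Big],\qquad \Gamma_q=\frac{\varphi_q^2}{q(1-q)} .
$$

### 4.1 Schedule, $\kappa$

We begin with the criterion used in [1].

**Theorem 1 (Dimension-free energy of power-mean paths).** *Let $0<q<1$, and let $p_0,p_1$ be arbitrary.*

*(a) The equal-area schedule satisfies*
$$
\mathcal E(\kappa_*)\le\Gamma_q\le\frac{\pi^2}{4q(1-q)} .
$$
*The first inequality is an equality when $q=1/2$.*

*(b) With this schedule and $K>\Gamma_q/4$ steps, annealed NCE has $\mathcal V_K\le\Gamma_q/(1-\Gamma_q/(4K))$.*

*(c) Suppose $p_0,p_1$ have natural parameters $\theta_0,\theta_1$ in an exponential family whose log-partition function is $L$-smooth on the segment between them. Then $\Gamma_q\le L\|\theta_1-\theta_0\|^2$.*

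The proof is in Appendix A. It writes the energy as the product of two areas, those of a planar sector and of its polar sector, and bounds the product by an inequality of Blaschke–Santaló type.

The three schedules that succeed in [1] are all instances of $\kappa_*$.

- At $q=1$ it is their "oracle" schedule.
- At $q=1/2$, for disjoint supports, it gives $p_1$ the weight $\sin^2(\pi t/2)$. This is their "oracle-trig" schedule.
- As $q\to0$ it becomes the linear schedule on the geometric path, provided the symmetrized Kullback–Leibler divergence is finite. In that case $\Gamma_q$ tends to this divergence, which is the energy of the geometric path [5].

### 4.2 Sample size, $N$

Theorem 1 concerns a schedule that depends on unknown quantities. The next result shows that learning it costs only lower-order terms. Write $\delta_M=CM^{-1/3}\log M$, and let $M_0$ be a large enough absolute constant.

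**Theorem 2 (Finite-sample error without an oracle).** *Let $0<q<1$, $|\log Z|\le R$ and $M\ge M_0$. For every pair of endpoints, the path version satisfies*
$$
\mathrm{MSE}\le(1+\delta_M)\frac{\Gamma_q}{M}+\frac{C}{(qM)^2}.
$$

No assumption is made on dimension, tails or overlap. The bound $R$ enters only through the $B$ bisection samples. If no bound is known, the choice $R=2^{\sqrt N}$ gives the same leading term for every fixed target.

For larger $q$, it is better in the worst case to spend the last stage at one point of the path. Put
$$
c_q=\min\{1/2,\ 2^{1-1/q}\},\qquad V_q=\frac1{c_q(1-c_q)} .
$$
Thus $V_q=4$ for $q\ge1/2$, and $V_q$ rises to $16/3$ at $q=1/3$.

**Theorem 3 (Constant error below $\pi^2$).** *Let $1/3\le q\le1$, $|\log Z|\le R$ and $M\ge M_0$. For every pair of endpoints, the umbrella version satisfies*
$$
\mathrm{MSE}\le(1+\delta_M)\frac{V_q}{M}.
$$

Both theorems are proved in Appendix B. At $q=1$, Theorem 3 uses the same path as Theorems 5 and 6 of [1] and needs neither their oracle nor their assumptions on the endpoints.

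### 4.3 Path parameter, $q$

The worst-case bound grows like $1/q$ as the path approaches the geometric one. We now show that no schedule or estimator avoids this growth.

**Theorem 4 (Lower bounds for adaptive annealing).** *Let $R\ge4$.*

*(a) Every general annealing algorithm has worst-case MSE at least*
$$
\frac4{(N-\log_2R)_++8}
$$
*over the pairs with $|\log Z|\le R$.*

*(b) Let $0<q<1$ and $0<\varphi\le\pi/2$. Every algorithm on the $q$-path has worst-case MSE at least*
$$
\frac{(\varphi-6\sqrt q)_+^2}{qN+\pi^2}
$$
*over the pairs with $|\log Z|\le R$ and $\varphi_q\le\varphi$.*

*(c) The quantity $\liminf_{N\to\infty}N\,\mathfrak R_q(N,R)$ is strictly larger than $4$ for every $q<1/2$. It is at least $V_q$ for $1/3\le q<1/2$.*

By part (b), for each fixed bound on the angle, the leading constant of Theorem 2 is optimal as $q\to0$. Combining the upper and lower bounds gives our final result.

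**Theorem 5 (Minimax error and sample complexity).** *Let $R\ge4$ and $0<\varepsilon\le1/5$. Let $N_q(\varepsilon,R)$ be the least $N$ with $\mathfrak R_q(N,R)\le\varepsilon^2$.*

*(a) For all $q\in(0,1]$, with absolute implied constants,*
$$
N_q(\varepsilon,R)=\Theta\Big(\log R+\frac1{q\varepsilon^2}\Big).
$$

*(b) For $q\in[1/2,1]$, as $\varepsilon\to0$ and uniformly in $R$ and $q$,*
$$
N_q(\varepsilon,R)=\log_2R+\frac{4+o(1)}{\varepsilon^2}.
$$
*The same formula holds for general annealing algorithms.*

*(c) For fixed $q\in[1/3,1]$ and fixed $R$, $N\,\mathfrak R_q(N,R)\to V_q$.*

*(d) If $q\to0$, $qN\to\infty$ and $\log R=o(N)$, then $qN\,\mathfrak R_q(N,R)\to\pi^2/4$.*

The proofs are in Appendix C. In particular, a $q$-path attains the best constant available to any annealing algorithm exactly when $q\ge1/2$.

## 5 Related work and limitations

Gelman and Meng [4] introduced path sampling and found the path of least energy, which is the $q$-path with $q=1/2$. The equality case of Theorem 1 is therefore their result. Our contribution there is the bound for all other exponents. Power-mean paths were introduced in [2, 3], and adaptive schedules for them were proposed in [6]. Tuning the density of a path sampling estimator on a pilot run appears in [7]. To our knowledge, no earlier work determines how the error depends on $q$.

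Umbrella sampling goes back to Torrie and Valleau [8]. Chen and Shao [9] showed that its best asymptotic variance is $\|p_1-p_0\|_1^2\le4$, and suggested a two-stage implementation. Guédon, Baey and Kuhn [10] attain that variance without an oracle by stochastic approximation. They also obtain an asymptotic variance of at most $4$ on the arithmetic path. So the constant $4$ at $q=1$ was known as a limiting variance for a fixed pair, under regularity conditions. Our results add a finite-sample MSE bound uniform over all pairs, the exact cost $\log_2R$ of not knowing $Z$, the exponents $q<1$, and optimality among adaptive algorithms.

For the geometric path, Guo, Liu, Yang, Yin and Zhang [11] study Gibbs families with log partition ratio at most $R$ and mean energy at most $h$. They give an algorithm using $O(R\log h/\varepsilon^2)$ samples, and a lower bound of $\Omega(\min\{R\log h,R^2\}/\varepsilon^2)$. By Theorem 5, sampling on any fixed $q>0$ replaces this polynomial factor in $R$ by an additive logarithm.

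Micaletto [12] proves finite-sample bounds and local lower bounds for NCE and its multistate version, with the sampled distributions fixed in advance. Like [11, 12], our lower bounds perturb the base measure, a viewpoint due to Kong et al. [13]. The three-point pair in our proof of Theorem 4(c) also appears in [12], for another purpose. Deriving Santaló inequalities from the multiplicative Prékopa–Leindler inequality is a known technique; see [14].

Our results have four limitations.

- As in [1], we count perfect samples. Sampling from a $q$-path may be much harder than sampling from the geometric path, since the sampler may have to balance distant modes. Bounds that include the cost of sampling are given in [15].
- The lower bounds concern algorithms that see only density ratios. They do not cover methods that use gradients or evaluate $f_1$ at chosen points.
- For a fixed $q<1/3$, we determine the minimax constant only up to a bounded factor, which tends to one as $q\to0$.
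- We have not optimized $M_0$ or $\delta_M$, and we report no experiments.

## 6 Conclusion

Every power-mean path with positive exponent estimates $\log Z$ with an error bounded independently of the dimension and of the overlap. No oracle is needed, because bisection locates the useful part of the path and a short pilot learns the schedule. The worst-case error is of order $1/(qN)$. For $q\ge1/2$ it is asymptotically $4/N$, which no annealing algorithm in this model can improve.

# Appendices

Throughout, $n=1/q$, which need not be an integer. We use three published inequalities.

- **Prékopa–Leindler** (see [16]). Let $f,f^*,H\ge0$ be measurable on $\mathbb R^2$, with $H(\frac{s+s'}2)^2\ge f(s)f^*(s')$ for all $s,s'$. Then $(\int H)^2\ge\int f\int f^*$.
- **Brascamp–Lieb** [16]. A probability density $e^{-V}$ on an interval, with $V''\ge n$, has variance at most $1/n$.
- **Hoeffding's maximal inequality** [17]. The centered partial sums $S_k$ of $P$ independent $[0,1]$-valued variables satisfy $\mathbb P(\max_k|S_k|\ge s)\le2e^{-2s^2/P}$.

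## A Energy of the equal-area schedule

Put $\lambda=e^{y-y_*}$, $a=p_0^q$ and $b=p_1^q$. Then $a$ and $b$ are unit vectors of $L^n$, and
$$
G(\lambda):=\|a+\lambda b\|_n=e^{g(y)} .
$$
Define $\eta=(\eta_1,\eta_2)=(G-\lambda G',\,G')$.

**Lemma 1.** *For $q\in(0,1]$:*

*(i) $\max(1,\lambda)\le G\le1+\lambda$.*

*(ii) $g'=m$ and $\lambda^2G''=(n-1)Gv$. Moreover, $m$ is nondecreasing.*

*(iii) $\eta_1=G(1-m)$ is nonincreasing, $\eta_2=Gm/\lambda$ is nondecreasing, and both lie in $[0,1]$. In particular, $m\le\lambda$ and $1-m\le1/\lambda$.*

*(iv) If $q<1$, then $\eta_1\ge\rho_{1-q}$ and $\eta_2\ge\rho_q$.*

*Proof.* Part (i) follows from positivity and the triangle inequality.

Since $b/(a+\lambda b)=u_y/\lambda$ is bounded, we may differentiate $G^n=\int(a+\lambda b)^n$ under the integral for $\lambda>0$. This gives
$$
\lambda(G^n)'=nG^nm,\qquad \lambda^2(G^n)''=n(n-1)G^n(v+m^2).
$$
Hence $\lambda G'=Gm$ and $\lambda^2G''=(n-1)Gv$. It follows that $dm/dy=m(1-m)+(n-1)v\ge0$, which proves (ii).

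The monotonicity in (iii) follows from $\eta'=(-\lambda G'',G'')$. Direct substitution gives
$$
\eta_1=\int\nu_y^{1-q}p_0^q,\qquad\eta_2=\int\nu_y^{1-q}p_1^q,
$$
so both lie in $[0,1]$ by Hölder's inequality. With (i), this gives the bounds on $m$.

Finally, $\nu_y^q\le a+b$. For $q<1$, dominated convergence gives $\eta_1\to\rho_{1-q}$ as $\lambda\to\infty$ and $\eta_2\to\rho_q$ as $\lambda\to0$. Monotonicity yields (iv). ∎

**Proof of Theorem 1(a).**

*The energy as a product of areas.* Put
$$
S=\int_0^\infty G^{-2}\,d\lambda,\qquad S^*=\int_0^\infty GG''\,d\lambda .
$$
Then $S<\infty$ by Lemma 1(i), and $\kappa_*(y)=\lambda/(SG^2)$. Using $dy=d\lambda/\lambda$ and Lemma 1(ii),
$$
\mathcal E(\kappa_*)=n^2S\int_0^\infty\frac{G^2v}{\lambda^2}\,d\lambda=\frac{n^2}{n-1}SS^*=\frac{SS^*}{q(1-q)} .
$$
We must show that $SS^*\le\varphi_q^2$. Consider two subsets of the nonnegative quadrant,
$$
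A=\Big\{\frac{r(1,\lambda)}{G(\lambda)}:0<r\le1,\ \lambda>0\Big\},\qquad A^*=\{r\eta(\lambda):0<r\le1,\ \lambda>0\}.
$$
Each is swept by a $C^1$ curve that avoids the origin. The determinant of position and velocity is $G^{-2}$ for the first curve and $GG''\ge0$ for the second. So both polar angles are nondecreasing, and the areas are $|A|=S/2$ and $|A^*|=S^*/2$.

Convexity of $G$ gives
$$
\langle(1,\lambda'),\eta(\lambda)\rangle=G(\lambda)+(\lambda'-\lambda)G'(\lambda)\le G(\lambda').
$$
Therefore $\langle x,z\rangle\le1$ for all $x\in A$ and $z\in A^*$.

*A shear.* For such $x$ and $z$, put
$$
\tilde x=(x_1+\rho_qx_2,\ x_2),\qquad\tilde z=(z_1,\ z_2-\rho_qz_1).
$$
These maps preserve area, and $\langle\tilde x,\tilde z\rangle=\langle x,z\rangle$. Lemma 1(iii) and (iv) give $\rho_qz_1\le z_2$ and $\rho_{1-q}z_2\le z_1$. So $\tilde x$ and $\tilde z$ have nonnegative coordinates, and
$$
\rho_q\tilde x_2\le\tilde x_1,\qquad\rho_{1-q}\tilde z_2\le(1-\rho_q\rho_{1-q})\,\tilde z_1 .
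$$
Let $w=(\sqrt{\tilde x_1\tilde z_1},\sqrt{\tilde x_2\tilde z_2})$. Multiplying the last two inequalities gives $w_2\cos\varphi_q\le w_1\sin\varphi_q$. Also $|w|^2=\langle x,z\rangle\le1$. Thus $w$ lies in a fixed sector $Q$ of the unit disc, of angle $\varphi_q$ and area $\varphi_q/2$.

*Conclusion.* For a subset $E$ of the quadrant, the function $s\mapsto\mathbf 1_E(e^{s_1},e^{s_2})e^{s_1+s_2}$ has integral $|E|$. Apply Prékopa–Leindler to these functions for the two sheared sets and for $Q$. We obtain $|A||A^*|\le|Q|^2$, that is, $SS^*\le\varphi_q^2$.

For $q=1/2$, we have $G^2=1+2\lambda\cos\varphi_q+\lambda^2$. Then $GG''=G^{-2}\sin^2\varphi_q$ and $S\sin\varphi_q=\varphi_q$, so equality holds. ∎

**Proof of Theorem 1(b).** Use $(\sqrt s+\sqrt{s'})^2\le2(s+s')$, and then Cauchy–Schwarz in time:
$$
D_k\le\int\Big(\sqrt{\nu^{(k+1)}}-\sqrt{\nu^{(k)}}\Big)^2\le\frac1{4K}\int_{k/K}^{(k+1)/K}I(t)\,dt .
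$$
So $\sum_kD_k\le\Gamma_q/(4K)$, and each $D_k$ obeys the same bound. Substitute in (1). ∎

**Proof of Theorem 1(c).** Let $\Psi$ be the log-partition function. By smoothness,
$$
\log\rho_s=\Psi((1-s)\theta_0+s\theta_1)-(1-s)\Psi(\theta_0)-s\Psi(\theta_1)\ge-\tfrac L2s(1-s)\|\theta_1-\theta_0\|^2 .
$$
Since $\cos\varphi\le e^{-\varphi^2/2}$ on $[0,\pi/2]$, we get $\varphi_q^2\le-\log(\rho_q\rho_{1-q})\le Lq(1-q)\|\theta_1-\theta_0\|^2$. ∎

## B Finite-sample error

Put $\xi=4TM^{-1/3}$. We take $M_0$ large enough that $\xi\le1/6$ and $P\le M/2$ for $M\ge M_0$. Then
$$
e^{6\xi}/M'\le(1+\delta_M)/M. \tag{2}
$$

### B.1 Bisection and pilot

**Lemma 2.** *Let $\mathcal G$ be the event that $|y_0-y_*|\le T$ and $\sup_J|\hat g-g|\le\xi$. On $\mathcal G$, we have $y_*\in J$ and*
$$
0\le g(y_-)\le e^{-T},\qquad0\le g(y_+)-(y_+-y_*)\le e^{-T}. \tag{3}
$$
*The complement of $\mathcal G$ contributes at most $Cn^2/M^2$ to the MSE of either estimator.*

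*Proof.* Let $d=|y_0-y_*|$. We first show that
$$
\mathbb P(d>s)\le18e^{-s}\qquad(s\ge1). \tag{4}
$$
If $qR\le1$, then $d\le1$. Otherwise, the bisection queries distinct points of a fixed grid whose spacing lies in $(1,2]$.

Suppose $y_0<y_*-s$. The right endpoint $y$ of the final interval then satisfies $y<y_*-s+1\le qR$. So $y$ was queried and gave $u_y\ge1/2$. For a given grid point, this has probability at most $2m(y)\le2e^{y-y_*}$, by Markov's inequality and Lemma 1(iii). Summing over the grid gives at most $2e^{1-s}/(1-e^{-1})\le9e^{-s}$. The other side is symmetric, using $1-m(y)\le e^{y_*-y}$. This proves (4).

Now condition on Stage 1, with $d\le T$. Lemma 1(i) gives (3). The cells have width $\tau=4T/P$. Let $\bar m$ be the step function formed from the values of $m$ at the midpoints. Since $m$ is monotone with values in $[0,1]$, we have $\int_J|\bar m-m|\le\tau$.

The function $y\mapsto\int_{y_-}^y(\hat m-\bar m)$ linearly interpolates $\tau$ times the centered partial sums of the pilot observations. By Hoeffding's inequality, with probability at least $1-2e^{-T}$,
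$$
\sup_J|\hat g-g|\le\tau\sqrt{PT/2}+\tau+e^{-T}\le2\sqrt2\,TM^{-1/3}+4M^{-2/3}+M^{-3}\le\xi .
$$

We always have $|\Pi_J(\tilde y)-y_*|\le d+2T$. By (4), the complement of $\mathcal G$ therefore contributes at most
$$
n^2\big(9\,\mathbb E[d^2;\,d>T]+18T^2e^{-T}\big)\le Cn^2T^2M^{-3}\le Cn^2M^{-2}. \qquad∎
$$

In the next two proofs we condition on an outcome of Stages 1 and 2 that lies in $\mathcal G$. Since $y_*\in J$, the projection can only reduce the error.

### B.2 Proof of Theorem 2

Shift the origin of $y$ so that $y_*=0$. Define on $J$
$$
\chi(y)=\frac{m(y)-\mathbf 1\{y>\hat y\}}{\hat\kappa(y)} .
$$

*Bias.* The variable $Y_i$ has density $M'\hat\kappa$ on the $i$-th interval. Hence
$$
\mathbb E\tilde y=\hat y-\int_J\big(m-\mathbf 1\{y>\hat y\}\big)\,dy=y_+-g(y_+)+g(y_-).
$$
By (3), its absolute value is at most $e^{-T}=M^{-3}$.

*Variance.* By independence and the law of total variance,
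$$
\operatorname{Var}\tilde y=\frac1{M'}\int_J\frac v{\hat\kappa}+\frac1{M'^2}\sum_i\operatorname{Var}\chi(Y_i). \tag{5}
$$
On $J$ we have $\hat\kappa\ge e^{-4\xi}\kappa_*$. By Theorem 1, the first term is at most $e^{4\xi}q^2\Gamma_q/M'$. Each $\operatorname{Var}\chi(Y_i)$ is at most the squared oscillation of $\chi$ on the $i$-th interval. So the sum in (5) is at most the square of the total variation of $\chi$.

*The total variation of $\chi$ is at most $C$.* Lemma 1(i) gives
$$
\tfrac14e^{-|y|}\le e^{y-2g(y)}\le e^{-|y|}.
$$
It follows that $\hat S:=\int_Je^{y-2\hat g}\le2e^{2\xi}$. Comparing $\hat\kappa(\hat y)$ with $\hat\kappa(0)$ also gives $|\hat y|\le4\xi+\log4\le3$. By Lemma 1(iii),
$$
\chi(y)=\begin{cases}\hat S\cdot\eta_2\cdot e^{-g}\cdot e^{2\hat g},&y\le\hat y,\\[2pt]-\hat S\cdot\eta_1\cdot e^{y-g}\cdot e^{2(\hat g-y)},&y>\hat y.\end{cases}
$$
Every factor is monotone, by Lemma 1(iii) and because $g$ and $\hat g$ have slopes in $[0,1]$.

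Every factor is also bounded by an absolute constant on its range. Indeed $\eta_1$, $\eta_2$, $e^{-g}$ and $e^{y-g}$ are at most $1$. For $y\le3$ we have $\hat g\le\xi+\log(1+e^3)$, and for $y\ge-3$ the same bound holds for $\hat g-y$.

So the variation of $\chi$ on each piece, and its jump at $\hat y$, are at most $C$.

*Conclusion.* On $\mathcal G$, the conditional MSE is at most $e^{4\xi}\Gamma_q/M'+Cn^2/M^2$. Apply (2) and Lemma 2. ∎

### B.3 Proof of Theorem 3

Here $n\le3$. By (3), $|\bar y-y_*|\le\xi+e^{-T}\le2\xi$. With $\lambda=e^{\bar y-y_*}$, the means of $U_1$ and $U_0$ are
$$
\mu_1=\lambda^n/G^n,\qquad\mu_0=1/G^n .
$$
Thus $q\log(\mu_1/\mu_0)=\bar y-y_*$. Both means are at least $(1+e^{2\xi})^{-3}\ge1/(8e)>1/22$.

Uniformly over $U\in[0,1]$ and $\mu\in[1/22,1]$,
$$
\Big|\log\max(U,1/30)-\log\mu-\frac{U-\mu}{\mu}\Big|\le C(U-\mu)^2 .
$$
The fourth central moments of $U_0$ and $U_1$ are at most $C/M'^2$. Therefore
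$$
n(y_*-\tilde y)=\frac{U_1}{\mu_1}-\frac{U_0}{\mu_0}+r,\qquad\mathbb Er^2\le C/M'^2 . \tag{6}
$$
The leading term is the sample mean of $(p_1-p_0)/\nu_{\bar y}$, which has expectation zero. From the definition of $F_y$, we have $\nu_{\bar y}\ge e^{-n|\bar y-y_*|}\nu_{y_*}$. So the leading term has second moment at most $e^{6\xi}W/M'$, where
$$
W=\int\frac{(p_1-p_0)^2}{\nu_{y_*}} .
$$

We claim that $W\le V_q$. Take $u=u_{y_*}$, with expectations under $\nu_{y_*}$. Put $\sigma=u^n+(1-u)^n$ and $\psi=u^n-(1-u)^n$. Then
$$
\bar\sigma:=\mathbb E\sigma=2/G(1)^n,\qquad(p_1-p_0)/\nu_{y_*}=G(1)^n\psi .
$$
By Lemma 4(i) in Appendix D,
$$
W=\frac{4\,\mathbb E\psi^2}{\bar\sigma^2}\le\frac{4(\bar\sigma-c_q)}{(1-c_q)\bar\sigma^2}\le\frac1{c_q(1-c_q)} .
$$
The last step is the inequality $(\bar\sigma-2c_q)^2\ge0$.

Minkowski's inequality in (6) now bounds the conditional MSE by $e^{6\xi}V_q/M'+CM^{-3/2}$. Apply (2) and Lemma 2, and absorb the remainders into $\delta_M$. ∎

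## C Lower bounds

### C.1 Tilting the base measure

Fix a pair $(p_0,f_1)$ and a bounded function $h$. Define
$$
p_0^{(s)}=\frac{e^{sh}p_0}{\int e^{sh}p_0},\qquad f_1^{(s)}=\frac{e^{sh}f_1}{\int e^{sh}p_0},\qquad\ell(s)=\log\int f_1^{(s)} .
$$
The density ratio does not depend on $s$. Every queried distribution is the tilt by $e^{sh}$ of its version at $s=0$. Moreover,
$$
\ell'(s)=\mathbb E_{p_1^{(s)}}h-\mathbb E_{p_0^{(s)}}h .
$$
For a given algorithm, let $\mathcal I(s)$ be the expected sum, over its $N$ queries, of the variance of $h$ under the queried distribution. The next lemma is the van Trees inequality [18] for this experiment.

**Lemma 3.** *Let $\omega(s)=r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$. The output $\hat\ell$ of any algorithm satisfies*
$$
\sup_{|s|\le r}\mathbb E_s\big(\hat\ell-\ell(s)\big)^2\ge\frac{\big(\int\ell'\omega\big)^2}{\int\mathcal I\omega+\pi^2/r^2}.
$$

*Proof.* We may assume the left side is finite. Let $\mathcal L_s$ be the likelihood ratio, relative to $s=0$, of the random seed together with the samples $x_1,\dots,x_N$. Its score is $\sum_i(h(x_i)-\mathbb E_s[h(x_i)\mid\text{past}])$. This is a sum of bounded martingale differences, so it has mean zero and variance $\mathcal I(s)$.

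Draw $s$ from $\omega$. Since $\omega(\pm r)=0$, integration by parts in $s$ gives
$$
\mathbb E\big[(\hat\ell-\ell(s))\,\partial_s\log(\omega\mathcal L_s)\big]=\int\ell'\omega .
$$
The second moment of $\partial_s\log(\omega\mathcal L_s)$ is $\int\mathcal I\omega+\pi^2/r^2$. Apply Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 4

**(a) Two points.** On $\{0,1\}$, take $p_0=(1,0)$, $f_1=(0,1)$, $h(x)=x$ and $r=R$. Then $\ell(s)=s$.

Each query returns one bit. The bit is either deterministic, or has log-odds $s-s_0$ for some $s_0$ fixed by the query. Its variance is at most $1/4$, and the integral of this variance over $s\in\mathbb R$ is at most $1$.

Given the seed, there are at most $2^{i-1}$ possibilities for the $i$-th query. Since $\omega\le1/R$, that query contributes at most $\min(1/4,\,2^{i-1}/R)$ to $\int\mathcal I\omega$. The first $\lfloor\log_2R\rfloor$ queries thus contribute at most $1$ in total, and
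$$
\int\mathcal I\omega\le1+\frac{(N-\log_2R)_++1}4 .
$$
Apply Lemma 3, using $4\pi^2/R^2<3$.

**(b) Powers of a cosine.** We may assume $\varphi>6\sqrt q$. Put $\gamma=\varphi-2\sqrt q\in(0,\pi/2)$. On the interval $(\gamma-\pi/2,\ \pi/2)$, take
$$
p_0(x)\propto\cos^nx,\qquad f_1(x)=p_0(x)\Big(\frac{\cos(x-\gamma)}{\cos x}\Big)^n,\qquad h(x)=x,\qquad r=1 .
$$
The reflection $x\mapsto\gamma-x$ shows that $\ell(0)=0$. Since $|\ell'|\le\pi$, we have $|\ell(s)|\le R$ for $|s|\le1$.

*Information.* A nonnegative combination of $\cos x$ and $\cos(x-\gamma)$ is a multiple of $\cos(x-\alpha)$ for some $\alpha\in[0,\gamma]$. So each queried density is proportional to $e^{sx}\cos^n(x-\alpha)$. Its negative logarithm has second derivative at least $n$, so by Brascamp–Lieb its variance is at most $q$. Hence $\mathcal I(s)\le qN$.

*Slope.* At $s=0$, integration by parts gives
$$
n\,\mathbb E[(x-\alpha)\tan(x-\alpha)]\le1 .
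$$
The boundary terms have the required sign because $\alpha$ lies inside the interval. Since $z\tan z\ge z^2$ for $|z|<\pi/2$, we get $|\mathbb Ex-\alpha|\le\sqrt q$.

The derivative of the mean in $s$ is the variance, so tilting moves the mean by at most $q\le\sqrt q$. Taking $\alpha=\gamma$ and $\alpha=0$ yields
$$
\ell'(s)\ge\gamma-4\sqrt q=\varphi-6\sqrt q .
$$

*Angle.* For the pair with parameter $s$, the normalizing constants cancel in $\rho_q\rho_{1-q}$, and
$$
\rho_q\rho_{1-q}=\Big(\cos\gamma+\sin\gamma\;\mathbb E_{p_0^{(s)}}\tan x\Big)\Big(\cos\gamma-\sin\gamma\;\mathbb E_{p_1^{(s)}}\tan(x-\gamma)\Big).
$$
The density $p_0^{(s)}$ vanishes at the right endpoint and has derivative $(s-n\tan x)p_0^{(s)}$. Integrating this derivative gives $\mathbb E_{p_0^{(s)}}\tan x\ge qs\ge-q$. Likewise $p_1^{(s)}$ vanishes at the left endpoint, which gives $\mathbb E_{p_1^{(s)}}\tan(x-\gamma)\le q$. So each factor is at least $\cos\gamma-q$. Also
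$$
\cos\gamma-\cos\varphi=\int_\gamma^\varphi\sin z\,dz\ge\int_0^{2\sqrt q}\frac{2z}\pi\,dz\ge q .
$$
Each factor is therefore at least $\cos\varphi$, and every pair in the family has $\varphi_q\le\varphi$. Lemma 3 gives the claim.

**(c) Three points.** Let $n>2$ and $c=2^{1-n}<1/2$. On $\{-1,0,1\}$, with $\beta>0$, take
$$
p_0=\frac{(1,\beta,0)}{1+\beta},\qquad f_1=\frac{(0,\beta,1)}{1+\beta},\qquad h(x)=x .
$$
Then $\ell(0)=0$ and $\ell'(0)=2/(1+\beta)$.

At $s=0$, the path consists of the laws proportional to $((1-w)^n,\beta,w^n)$ for $w\in[0,1]$. Write $\sigma=w^n+(1-w)^n$ and $\psi=w^n-(1-w)^n$. The variance of $h$ is
$$
\frac\sigma{\sigma+\beta}-\frac{\psi^2}{(\sigma+\beta)^2}.
$$
This is at most $c/(c+\beta)$ if and only if
$$
\frac\beta{c+\beta}(\sigma-c)(\sigma+\beta)\le\psi^2. \tag{7}
$$

Suppose (7) holds for all $w$. A tilt with $|s|\le r$ multiplies densities, and hence variances, by at most $e^{2r}$. Apply Lemma 3, let $N\to\infty$, and then let $r\to0$. This gives
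$$
\liminf_{N\to\infty}N\,\mathfrak R_q(N,R)\ge\frac{4(c+\beta)}{c(1+\beta)^2}. \tag{8}
$$

The ratio $(\sigma-c)/\psi^2$ is continuous away from $w=1/2$ and has a finite limit there, so it is bounded. Hence (7) holds for all small $\beta$. The right side of (8) exceeds $4$ whenever $\beta<1/c-2$. This proves the first claim.

If $n\le3$, Lemma 4(ii) is exactly (7) with $\beta=1-2c$. The right side of (8) is then $1/(c(1-c))=V_q$. ∎

### C.3 Proof of Theorem 5

By Theorem 4(a), any general annealing algorithm with worst-case MSE at most $\varepsilon^2$ has
$$
N\ge\log_2R+4/\varepsilon^2-8 . \tag{9}
$$

**(a)** For $q\ge1/144$, the lower bound follows from (9). For $q<1/144$, Theorem 4(b) with $\varphi=\pi/2$ gives $qN\ge\varepsilon^{-2}-\pi^2\ge\varepsilon^{-2}/2$, which we combine with (9). For the upper bound, take $M=\lceil C/(q\varepsilon^2)\rceil$, using Theorem 2 if $q\le1/2$ and Theorem 3 otherwise.

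**(b)** Combine (9) with Theorem 3 and $B\le\log_2R+1$.

**(c)** Combine Theorem 3 with Theorem 4(a) and (c).

**(d)** Combine Theorem 2, in which $\Gamma_q\le\pi^2/(4q(1-q))$, with Theorem 4(b) at $\varphi=\pi/2$. ∎

## D Useful lemma

**Lemma 4.** *Let $1\le n\le3$ and $c=\min(1/2,\,2^{1-n})$. For $w\in[0,1]$, put*
$$
\sigma=w^n+(1-w)^n,\qquad\psi=w^n-(1-w)^n,\qquad\zeta=\frac{\sigma-c}{1-c}\le1 .
$$

*(i) $\psi^2\le\zeta$.*

*(ii) If $n\ge2$, then $(1-2c)(\sigma-c)(1+\zeta)\le\psi^2$.*

*Proof.* Suppose first that $n\le2$, so that $\zeta=2\sigma-1$. Squaring $w^{n/2}+(1-w)^{n/2}\ge1$ gives $0\le1-\sigma\le2(w(1-w))^{n/2}$. Hence
$$
\psi^2=\sigma^2-4(w(1-w))^n\le\sigma^2-(1-\sigma)^2=\zeta .
$$

Now let $2\le n\le3$ and $t=2w-1$. The binomial series give
$$
\sigma=c\sum_{k\ge0}\binom n{2k}t^{2k},\qquad\psi=c\sum_{k\ge0}\binom n{2k+1}t^{2k+1}.
$$
All odd coefficients are nonnegative, and the even coefficients of order at least four are nonpositive. So $(\sigma-c)/t^2$ is nonincreasing in $|t|$, and $\psi/t$ is nondecreasing in $|t|$. Comparing with $|t|=1$ and truncating the series,
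$$
(1-c)t^2\le\sigma-c\le c\binom n2t^2,\qquad c|t|\Big(n+\binom n3t^2\Big)\le|\psi|\le|t| .
$$
In particular $\psi^2\le t^2\le\zeta$, which proves (i).

For (ii), put $d=(n-1)(n-2)$. On $[2,3]$ we have
$$
\frac{1-c}c=2^{n-1}-1\ge n-1,\qquad\frac{1-2c}c=2^{n-1}-2\le2(n-2).
$$
The first inequality gives $\zeta\le nt^2/2$, and so
$$
\psi^2\ge c^2t^2n\Big(n+\frac{ndt^2}3\Big)\ge c^2t^2n\Big(n+\frac{2d\zeta}3\Big).
$$
The second gives
$$
(1-2c)(\sigma-c)(1+\zeta)\le c^2t^2n\,d(1+\zeta).
$$
It remains to check that $d(1+\zeta/3)\le n$. This holds because $4d/3\le8(n-2)/3\le n$ for $2\le n\le3$. ∎
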